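# Polarimetric phase retrieval: lower bounds and minimal measurement schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polarimetric phase retrieval recovers a bivariate signal of length $N$ from Fourier intensities measured behind polarizers. Its uniqueness theory, due to Flamant, Usevich, Clausel and Brie, uses $8N-4$ intensities. This work determines how far that number can be lowered when the frequency and the polarizer of each measurement may be chosen freely. We show that $6N-2$ intensities are necessary to distinguish all signals with coprime components. An explicit scheme of this size gives the spectral matrix of every signal in closed form. If at most $P\ge4$ distinct polarizers are allowed, the least number of intensities that determines the spectral matrix of every signal in a Lipschitz stable way is exactly $\lceil 3P(2N-1)/(P-1)\rceil$. For fixed $P$, this minimum is attained with a stability constant independent of $N$ and a geometrically convergent reconstruction of the spectral matrix. With $6N+o(N)$ intensities, the stability constant cannot remain bounded.

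## 1. Introduction

A one-dimensional signal is in general not determined by the modulus of its Fourier transform. Interference between two signals removes most of the ambiguity, as was shown for vectorial phase retrieval [2] and for recovery from auto- and cross-correlations [3]. Flamant, Usevich, Clausel and Brie [1] placed these models in the framework of *polarimetric phase retrieval* (PPR), where a bivariate signal of length $N$ is observed through $P$ polarizers at $M$ frequencies. Four suitable polarizers and $2N-1$ frequencies determine the spectral matrix of the signal. This matrix determines a nonzero signal, up to a global phase, exactly when all common roots of its two components lie on the unit circle [1, Theorem 2]; see also [4].

This theory uses $8N-4$ intensities, which is the dimension of the linear space containing the spectral matrices. Since these matrices have rank one, one may hope to measure less. Three spectra, hence $6N-3$ intensities, determine the spectral matrix up to a joint conjugate reflection of the components [5, 6]. That reflection is not a trivial ambiguity of PPR, because it reverses the handedness of the polarization. General results on phase retrieval in $\mathbb C^d$, here with $d=2N$, do not settle the question either. The threshold $2d$ concerns almost all signals [7]. The lower bound $3d-2$ of [8] and the upper bound $4d-4$ of [9] concern all signals, and no polarimetric scheme recovers all signals when $N\ge2$.

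This work finds the least number of intensities that preserves the whole uniqueness theory of [1]. We let the polarizer vary with the frequency, as in channeled spectropolarimetry [10]. There are three contributions.

First, with no restriction on the polarizers, the minimum is $6N-2$. Any smaller scheme confuses two signals with coprime components.

Second, with at most $P\ge4$ distinct polarizers, the minimum for Lipschitz stable recovery of the spectral matrix is

$$m(N,P)=\left\lceil \frac{3P\,(2N-1)}{P-1}\right\rceil \tag{1}$$

for every $N\ge 1$. Thus the count $8N-4$ of [1] is optimal for four polarizers. It drops to $7N-3$ for seven polarizers, and to $6N-2$ once $P\ge 6N-2$. The choice between more frequencies and more polarizers was raised in [1, Section 6.4] in terms of mean square error. Formula (1) gives the exact benefit of extra polarizers in terms of the number of measurements.

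Third, for fixed $P$ the minimum (1) is attained with a stability constant independent of $N$, whereas this constant must diverge for schemes of size $6N+o(N)$.

Several ingredients adapt earlier ideas. Testing injectivity on the kernel of the lifted measurement map is standard [11, 12]. One case of our first lower bound follows Finkelstein's argument [8], with additional work to obtain coprime signals. Our factorization lemma is a version, with control of degrees and common roots, of the factorization of Hermitian matrix polynomials with constant signature [13, 14]. Our interpolation estimate uses the method of sine-type functions [15]. We prove all the versions that we need.

Section 2 describes the model and Section 3 proves the lower bounds. Sections 4 and 5 construct schemes that attain them. Section 6 concludes, and three appendices contain the technical proofs.

## 2. Polarimetric measurement schemes

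### 2.1. General formulation

Throughout, $N\ge1$, $n=N-1$ and $R=2N-1$. A signal $X$ is a sequence $\mathbf x[0],\dots,\mathbf x[n]\in\mathbb C^2$. Its Fourier transform and its *spectral matrix* are

$$\widehat X(\theta)=\sum_{k=0}^{n}\mathbf x[k]e^{-\mathrm ik\theta},\qquad \Gamma_X(\theta)=\widehat X(\theta)\widehat X(\theta)^{\mathsf H}.$$

The signal is *coprime* if the two entries of $\sum_k\mathbf x[k]z^k$ have no common root in $\mathbb C\cup\{\infty\}$. As in [1], a common root at infinity means $\mathbf x[n]=0$.

A *scheme of size $m$* is a list of frequencies $\theta_\ell\in\mathbb R/2\pi\mathbb Z$ and unit vectors $\mathbf b_\ell\in\mathbb C^2$, fixed independently of the signal. It records

$$y_\ell=\big|\mathbf b_\ell^\top\widehat X(\theta_\ell)\big|^2,\qquad \ell=1,\dots,m.$$

Proportional vectors count as the same polarizer. The schemes of [1] are *product schemes*, in which every polarizer is used at every frequency.

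### 2.2. Relation with Stokes parameters

We identify a Hermitian matrix

$$\frac12\begin{bmatrix}S_0+S_1&S_2+\mathrm iS_3\\ S_2-\mathrm iS_3&S_0-S_1\end{bmatrix}$$

with its Stokes parameters $(S_0,\vec S)\in\mathbb R\times\mathbb R^3$. Its determinant is $(S_0^2-|\vec S|^2)/4$. The matrix $\overline{\mathbf b}_\ell\mathbf b_\ell^\top$ has parameters $(1,\mathbf s_\ell)$, and this identifies polarizers with points $\mathbf s_\ell$ of the unit sphere.

Let $\mathcal T$ be the $R$-dimensional space of real trigonometric polynomials of degree at most $n$. Spectral matrices belong to $\mathcal H=\mathcal T\times\mathcal T^3$, whose elements we write as $\Delta=(\Delta_0,\vec\Delta)$. A scheme defines a linear map $\mathcal A:\mathcal H\to\mathbb R^m$ by

$$(\mathcal A\Delta)_\ell=\Delta_0(\theta_\ell)+\mathbf s_\ell\cdot\vec\Delta(\theta_\ell)=2\,\mathbf b_\ell^\top\Delta(\theta_\ell)\overline{\mathbf b}_\ell ,$$

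so that $\mathcal A\Gamma_X=2\mathbf y$. We use root mean square norms for functions and for data:

$$\|\Delta\|^2=\frac1{2\pi}\int_0^{2\pi}\big(\Delta_0^2+|\vec\Delta|^2\big)\,d\theta,\qquad \|\mathbf y\|^2=\frac1m\sum_\ell y_\ell^2 .$$

A spectral matrix satisfies $\Gamma_0=|\vec\Gamma|$. By the triangle inequality, every difference $\Gamma_X-\Gamma_Y$ therefore lies in the closed cone

$$\mathcal C=\{\Delta\in\mathcal H:\ |\Delta_0(\theta)|\le|\vec\Delta(\theta)|\text{ for all }\theta\}=\{\Delta\in\mathcal H:\ \det\Delta\le0\}.$$

### 2.3. Separating and stable schemes

A scheme is *separating* if any two coprime signals with the same intensities agree up to a global phase. It is *stable* if there is a constant $\kappa$ such that

$$\|\Gamma_X-\Gamma_Y\|\le\kappa\,\|\mathcal A(\Gamma_X-\Gamma_Y)\|\qquad\text{for all signals }X,Y. \tag{2}$$

A stable scheme determines $\Gamma_X$ for every $X$. It therefore has exactly the ambiguities enumerated in [1], and in particular it is separating. Note that (2) concerns the spectral matrix. The conditioning of the factorization $\Gamma_X\mapsto X$ is the same as in [1] and is not studied here.

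## 3. Lower bounds and polynomial formulation

### 3.1. Differences of spectral matrices

Fix an angle $\theta_*$ and put $t=\tan((\theta-\theta_*)/2)$. The substitutions

$$X(t)=(1+\mathrm it)^n\widehat X(\theta),\qquad \Delta(t)=(1+t^2)^n\Delta(\theta)$$

identify signals with polynomial vectors of degree at most $n$, and $\mathcal H$ with Hermitian matrix polynomials of degree at most $2n$. The coefficient of $t^{2n}$ is the value of $\Delta$ at the angle $\theta_*+\pi$.

For a polynomial $A$, let $\bar A$ be obtained by conjugating its coefficients, and let $A^*=\bar A^\top$. Then $\Gamma_X$ becomes $XX^*$. Call a polynomial vector *primitive* if it vanishes nowhere on $\mathbb C$. The substitution is a Möbius change of variable, so a signal is coprime exactly when $X(t)$ is primitive of degree $n$. We shall also use the identity

$$ZU^*+UZ^*=XX^*-YY^*,\qquad X=\frac{Z+U}{\sqrt2},\quad Y=\frac{Z-U}{\sqrt2}. \tag{3}$$

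**Lemma 1.** *Let $\Delta\in\mathcal H$ satisfy one of the following conditions:*

1. *$\Delta\ne0$, and $|\Delta_0|\le\lambda|\vec\Delta|$ everywhere for some constant $0\le\lambda<1$;*
2. *$\Delta$ is a difference of two spectral matrices, and $\det\Delta\not\equiv0$.*

*Then $\Delta=\Gamma_X-\Gamma_Y$ for two coprime signals $X,Y$. In particular, a scheme with $\mathcal A\Delta=0$ is not separating.*

*Proof.* See Appendix A. ∎

The next result shows that stability is the same as uniqueness that survives small misalignments of the polarizers.

**Proposition 1.** *For any scheme, the following are equivalent:*

- *(a) $\ker\mathcal A\cap\mathcal C=\{0\}$;*
- *(b) the scheme is stable;*
- *(c) the scheme is separating, and remains so under all sufficiently small perturbations of the individual vectors $\mathbf s_\ell$.*

*Moreover, (2) implies $\|\Delta\|\le\kappa\|\mathcal A\Delta\|$ for all $\Delta\in\mathcal C$.*

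*Proof.* The unit sphere of $\mathcal C$ is compact. Hence (a) implies (b), and (a) persists under small perturbations, which gives (c).

Let $0\ne\Delta\in\mathcal C$, and put $\Delta^\lambda=(\lambda\Delta_0,\vec\Delta)$ for $0<\lambda<1$. By Lemma 1, $\Delta^\lambda$ is a difference of spectral matrices of coprime signals. Applying (2) to it and letting $\lambda\to1$ proves the last assertion. Hence (b) implies (a).

Finally, suppose that $\mathcal A\Delta=0$. If $\vec\Delta(\theta_\ell)=0$, then $\Delta^\lambda(\theta_\ell)=0$ and we keep $\mathbf s_\ell$. Otherwise the equation $\mathbf s\cdot\vec\Delta(\theta_\ell)=-\lambda\Delta_0(\theta_\ell)$ defines a circle on the sphere whose distance to $\mathbf s_\ell$ tends to zero as $\lambda\to1$. Moving each such $\mathbf s_\ell$ to its circle gives a scheme that annihilates $\Delta^\lambda$. Thus (c) implies (a). ∎

The lower bounds use linear subspaces of $\mathcal C$. For $\mathbf v\in\mathbb R^3$ with $|\mathbf v|\le1$, let

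$$\mathcal W_{\mathbf v}=\{\Delta\in\mathcal H:\ \Delta_0=-\mathbf v\cdot\vec\Delta\}\subset\mathcal C .$$

This space has dimension $3R$, and on it

$$(\mathcal A\Delta)_\ell=(\mathbf s_\ell-\mathbf v)\cdot\vec\Delta(\theta_\ell). \tag{4}$$

### 3.2. General lower bound

We first need a fact about rational interpolation.

**Lemma 2.** *Let $t_1,\dots,t_{6n+3}$ be distinct real numbers and let $\mathbf b_1,\dots,\mathbf b_{6n+3}\in\mathbb C^2$ be nonzero. Some primitive vector $p$ of degree at most $n$ satisfies at least $2n+1$ of the equations $\mathbf b_\ell^\top p(t_\ell)=0$.*

*Proof.* If a nonzero vector of degree less than $n$ satisfies all the equations, divide it by the gcd of its entries. Fewer than $n$ equations are lost, and we are done.

Otherwise there is a set $B$ of $2n$ indices whose equations are independent on vectors of degree less than $n$. Solving column by column, we find a $2\times2$ matrix $L(t)=t^nI+(\text{lower terms})$ with $\mathbf b_\ell^\top L(t_\ell)=0$ for $\ell\in B$. Hence $\det L=\prod_{\ell\in B}(t-t_\ell)$.

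These roots are simple, so $L(t_\ell)$ has rank one for $\ell\in B$. Let $\Lambda_\ell$ be its kernel. For $\ell\notin B$ the matrix $L(t_\ell)$ is invertible, and we let $\Lambda_\ell$ be the kernel of the row $\mathbf b_\ell^\top L(t_\ell)$.

There are more indices outside $B$ than inside. Some line $\mathbb C\mathbf v$ therefore occurs $\mu\ge0$ times inside $B$ and at least $\mu+1$ times outside. The vector $L(t)\mathbf v$ satisfies at least $2n+\mu+1$ equations and vanishes at exactly $\mu$ points. Dividing it by the gcd of its entries loses at most $\mu$ equations. ∎

**Theorem 1 (Lower bound for separating schemes).** *Every separating scheme has $m\ge6N-2$ and uses at least four distinct polarizers.*

*Proof.* Three or fewer points of the sphere lie in a plane $\boldsymbol\nu\cdot\mathbf s=c$ with $|c|<|\boldsymbol\nu|=1$. A scheme using only these polarizers annihilates the constant $\Delta=(-c,\boldsymbol\nu)$, and Lemma 1 applies.

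Suppose now that a separating scheme has $m\le3R=6n+3$. After deleting repetitions and adding measurements, we may assume that it consists of exactly $3R$ distinct pairs $(\theta_\ell,\mathbf s_\ell)$.

*Case 1: two measurements share a frequency.* Let $\mathbf v$ be the midpoint of their polarizers, so that $|\mathbf v|<1$. By (4), these two measurements sum to zero on $\mathcal W_{\mathbf v}$. Hence $\mathcal A$ has rank less than $3R$ on $\mathcal W_{\mathbf v}$, and its kernel contains an element satisfying condition 1 of Lemma 1. This is a contradiction.

*Case 2: the frequencies are distinct.* Choose $\theta_*$ so that they correspond to finite values $t_\ell$. Take $p$ from Lemma 2, put $Z=(t-\mathrm i)^{n-\deg p}\,p$, and consider the real vector space

$$\mathcal U=\{ZU^*+UZ^*:\ \deg U\le n\}.$$

If $ZU^*+UZ^*=0$, then $U=\mathrm ihZ$ with $h$ rational and real on $\mathbb R$. Since $p$ is primitive, the only possible finite pole of $h$ is $\mathrm i$. The poles of $h$ are symmetric under conjugation, so there is none. Comparing degrees shows that $h$ is constant. Therefore $\dim\mathcal U=4n+3$.

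Every measurement with $\mathbf b_\ell^\top p(t_\ell)=0$ vanishes on $\mathcal U$, and at most $4n+2$ others remain. So there is a nonzero $\Delta\in\mathcal U\cap\ker\mathcal A$. By (3) and Lemma 1, every element of this intersection must have determinant identically zero. This means that $\det(Z,U)\equiv0$, so each such element has the form $fpp^*$ with $f$ a real polynomial of degree at most $2n$. In particular,

$$\dim(\mathcal U\cap\ker\mathcal A)\le2n+1.$$

On the other hand, $\mathcal A(fpp^*)=0$ with $f\neq0$ forces $\mathbf b_\ell^\top p(t_\ell)=0$ for all but at most $2n$ indices. The same intersection then has dimension at least $(4n+3)-2n=2n+3$, a contradiction. ∎

**Remark 1 (Four polarizers and product schemes).** Suppose that only four polarizers are used, one of them fewer than $R$ times. Take $0\ne f\in\mathcal T$ vanishing at its frequencies, and let $\boldsymbol\nu\cdot\mathbf s=c$ be the plane through the other three. Then $f\,(-c,\boldsymbol\nu)\in\ker\mathcal A$, so the scheme is not separating. Likewise, a scheme with fewer than $R$ distinct frequencies annihilates some nonzero $f\,(0,\boldsymbol\nu)$. Hence $8N-4$ is optimal both for four polarizers and for product schemes, even if stability is not required.

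### 3.3. Number of polarizers and conditioning

**Theorem 2 (Lower bounds for stable schemes).** *A stable scheme with at most $P$ distinct polarizers has $m\ge m(N,P)$. Moreover, every constant $\kappa$ in (2) satisfies*

$$\kappa^2\ge\frac{3m}{16\,(m-6N+3)} . \tag{5}$$

*Proof.* Some polarizer $\mathbf s$ is used at least $m/P$ times. By (4), these measurements vanish on $\mathcal W_{\mathbf s}$. By Proposition 1, $\mathcal A$ is injective on that space. Hence $m-m/P\ge3R$, which is the first claim.

Put $K=m-3R\ge1$. Testing a constant $\Delta=(0,\boldsymbol\nu)$ gives $\kappa\ge1$, which implies (5) when $2K>m$. Suppose that $2K\le m$.

For $\mathbf s$ uniformly distributed on the sphere, $|\mathbf s_\ell-\mathbf s|^2$ is uniform on $[0,4]$. We can therefore fix $\mathbf s$ and select $2K$ indices with $|\mathbf s_\ell-\mathbf s|^2\le8K/m$. The other measurements vanish on a subspace of $\mathcal W_{\mathbf s}$ of dimension at least $3R-(m-2K)=K$. Choose $\Delta^1,\dots,\Delta^K$ in this subspace with orthonormal vector parts.

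Evaluation at a point has squared norm $R$ on $\mathcal T$. Bessel's inequality and (4) give

$$\sum_{a=1}^K\|\mathcal A\Delta^a\|^2\le\frac1m\cdot2K\cdot\frac{8K}{m}\,R\le\frac{16K^2}{3m}.$$

Some $\Delta^a$ thus has $\|\mathcal A\Delta^a\|^2\le16K/(3m)$ and $\|\Delta^a\|\ge1$. Proposition 1 now gives (5). ∎

## 4. Attaining the bounds: a scheme on the Fourier grid

We modify the three-spectra method of [5, 6] so that the square root in its reconstruction has a known sign on one arc. Define

$$w_1(\theta)=\sin\Big(\frac\theta2+\frac{\pi}{3N}\Big),\qquad w_2(\theta)=\sin\Big(\frac\theta2+\frac{\pi}{6N}\Big),\qquad I=\Big(-\frac{2\pi}{3N},-\frac{\pi}{3N}\Big).$$

Both functions are positive at the grid points $\theta_k=\pi k/N$, $0\le k\le2N-1$, whereas $w_1>0>w_2$ on $I$. With $\zeta=e^{2\pi\mathrm i/3}$, use at $\theta_k$ the polarizers

$$\mathbf b_{k,j}=\frac{\big(\sqrt{w_1(\theta_k)},\ \zeta^j\sqrt{w_2(\theta_k)}\big)^\top}{\sqrt{w_1(\theta_k)+w_2(\theta_k)}}. \tag{6}$$

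We take $j=0,1,2$ for $k\le2N-2$, and only $j=0$ for $k=2N-1$.

**Theorem 3 (A scheme of size $6N-2$).** *The scheme (6) is stable. Hence $6N-2$ is the least size of a separating scheme, and also the least size of a stable scheme.*

*Proof.* For $\Delta\in\mathcal H$ with matrix entries $\Delta_{ab}$, put $E=w_1\Delta_{11}+w_2\Delta_{22}$. Up to a known positive factor, measurement $(k,j)$ is the value at $\theta_k$ of

$$E+2\sqrt{w_1w_2}\,\operatorname{Re}(\zeta^{-j}\Delta_{12}).$$

Each triple of measurements gives $E(\theta_k)$ and $\Delta_{12}(\theta_k)$. The $2N-1$ triples thus determine $\Delta_{12}$, and the last measurement then gives $E(\theta_{2N-1})$. The function $E$ lies in the span of $e^{\mathrm i(a+1/2)\theta}$, $-N\le a\le N-1$, so these $2N$ samples determine it.

Consequently $\mathcal A\Delta=0$ implies $\Delta_{12}=0$ and $E=0$. On $I$ we then have

$$\det\Delta=-\frac{w_1}{w_2}\,\Delta_{11}^2\ge0.$$

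If also $\Delta\in\mathcal C$, then $\Delta_{11}$ vanishes on $I$, and so $\Delta=0$. Proposition 1 and Theorem 1 conclude the proof. ∎

**Remark 2 (Closed-form reconstruction).** For $\Delta=\Gamma_X$, the proof computes $E$ and $\Gamma_{12}$ linearly from the data. On $I$, the function $w_1\Gamma_{11}-w_2\Gamma_{22}$ is nonnegative. Since $\det\Gamma_X=0$, it equals $F=(E^2-4w_1w_2|\Gamma_{12}|^2)^{1/2}$. Thus

$$\Gamma_{11}=\frac{E+F}{2w_1},\qquad\Gamma_{22}=\frac{E-F}{2w_2}\qquad\text{on }I.$$

Interpolation gives $\Gamma_X$, after which the algebraic methods of [1] apply. This formula extrapolates from a short arc and is meant for exact data.

## 5. Attaining the bounds: a prescribed number of polarizers

Fix $P\ge4$ and write $P-1=3Q+r$, with $Q\ge1$ and $r\in\{0,1,2\}$. In this section and in Appendix C, constants $C$ and $O(\cdot)$ depend only on $P$.

We use all $P$ polarizers in a narrow cluster of frequencies, with an offset that depends linearly on the polarizer. For such offsets, the derivatives of $\Delta_0$ enter only as small corrections to those of $\vec\Delta$. One measurement is spent on the value of $\Delta_0$, and the other $P-1$ give Taylor coefficients of $\vec\Delta$. On the cone $\mathcal C$, the vector part controls all of $\Delta$.

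### 5.1. Choice of polarizers and frequencies

For $\mathbf u\in\mathbb R^3$ and a tuple $c=(\alpha,\mathbf v_0,\dots,\mathbf v_Q)\in\mathbb R\times(\mathbb R^3)^{Q+1}$, define a function on the sphere by

$$\varphi_{\mathbf u,c}(\mathbf s)=\alpha+\sum_{l=0}^Q(\mathbf u\cdot\mathbf s)^l\,(\mathbf v_l\cdot\mathbf s).$$

The following lemma lets a single set of polarizers measure any $r$ of three fixed coordinates at the top order.

**Lemma 3.** *There are a set $\mathcal S$ of $P$ points on the sphere and a basis $\mathbf z_0,\mathbf z_1,\mathbf z_2$ of $\mathbb R^3$ with the following property. For every $J\subset\{0,1,2\}$ with $|J|=r$, there is a vector $\mathbf u_J$ such that $c\mapsto\mathbf v_Q$ is a bijection*

$$\{c:\ \varphi_{\mathbf u_J,c}=0\text{ on }\mathcal S\}\longrightarrow\operatorname{span}\{\mathbf z_k:k\notin J\}.$$

*Proof.* See Appendix B. ∎

For any $J\subset\{0,1,2\}$, write $E_J=\operatorname{span}\{\mathbf z_k:k\in J\}$. When $|J|=r$, the lemma shows that $c\mapsto\varphi_{\mathbf u_J,c}|_{\mathcal S}$ is injective on the $P$-dimensional space $\{c:\mathbf v_Q\in E_J\}$.

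From now on we use the variable $x=R\theta/2\pi$, so that elements of $\mathcal T$ have period $R$. There will be $K=\lceil3R/(P-1)\rceil$ clusters, centered at

$$x_j=\frac{j(P-1)}3\in[0,R),\qquad j=0,\dots,K-1.$$

Assign each integer $\nu\in\{0,\dots,3R-1\}$ to the cluster $\lfloor\nu/(P-1)\rfloor$ and to the coordinate $\nu\bmod3$. Let $\mu_{jk}$ be the number of integers assigned to cluster $j$ and coordinate $k$. Then $\sum_j\mu_{jk}=R$ for each $k$.

For fixed $j$, the three numbers $\mu_{jk}$ differ by at most one. Put

$$q_j=\min_k\mu_{jk},\qquad J_j=\{k:\mu_{jk}=q_j+1\},$$

$$\mathcal V_j=\{c:\ \mathbf v_{q_j}\in E_{J_j},\ \ \mathbf v_l=0\text{ for }l>q_j\}.$$

The space $\mathcal V_j$ has dimension $d_j=1+\sum_k\mu_{jk}$.

For $j<K-1$ we have $q_j=Q$ and $|J_j|=r$, and we set $\mathbf u_j=\mathbf u_{J_j}$ and $\mathcal S_j=\mathcal S$. For the last cluster, either $q_j<Q$, or $q_j=Q$ and $|J_j|\le r$. In both cases $\mathcal V_j\subset\{c:\mathbf v_Q\in E_J\}$ for some $J$ of size $r$. We set $\mathbf u_j=\mathbf u_J$ and choose a subset $\mathcal S_j\subset\mathcal S$ of $d_j$ points on which evaluation of $\mathcal V_j$ remains injective.

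For every $j$, the map $c\mapsto\varphi_{\mathbf u_j,c}|_{\mathcal S_j}$ is now a bijection from $\mathcal V_j$ to $\mathbb R^{\mathcal S_j}$. For given $P$ only finitely many such maps can occur, so their inverses are bounded by $C$.

The scheme consists of the measurements

$$\text{polarizer }\mathbf s\in\mathcal S_j\quad\text{at the frequency}\quad x=x_j+\varepsilon\,\mathbf u_j\cdot\mathbf s,\qquad j=0,\dots,K-1, \tag{7}$$

where $\varepsilon>0$ will depend only on $P$. Its size is $\sum_jd_j=3R+K=m(N,P)$.

### 5.2. Reconstruction of the vector part

Write $f^{[l]}=f^{(l)}/l!$, with derivatives taken in $x$.

**Lemma 4.** *For each $k\in\{0,1,2\}$ and each $f\in\mathcal T$,*

$$\int_0^Rf^2\,dx\le C\sum_{j}\sum_{l<\mu_{jk}}|f^{[l]}(x_j)|^2 .$$

*Proof.* See Appendix C. ∎

The right side involves exactly $R$ numbers. Hermite interpolation from them is therefore well defined, with a bound independent of $N$. In the other direction, the Sobolev inequality on disjoint intervals and Bernstein's inequality $\|f'\|\le\pi\|f\|$ give

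$$\sum_j\ \max_{l\le Q+2}\ \sup_{|x-x_j|\le1/7}|f^{[l]}(x)|^2\le C\int_0^Rf^2\,dx. \tag{8}$$

**Proposition 2.** *For a suitable $\varepsilon=\varepsilon(P)$, the scheme (7) admits a linear map $\mathcal L:\mathbb R^m\to\mathcal T^3$ such that $\|\mathcal L\|\le C$ and*

$$\|\mathcal L\mathcal A\Delta-\vec\Delta\|\le\tfrac12\|\Delta\|\qquad\text{for all }\Delta\in\mathcal H. \tag{9}$$

*Proof.* Take $\varepsilon\le1$ with $\varepsilon|\mathbf u_J|\le1/7$ for all $J$. Let $\rho_j$ be the largest modulus of the derivatives of order at most $Q+2$ of the components of $\Delta$ on $|x-x_j|\le1/7$. By (8),

$$\sum_j\rho_j^2\le CR\|\Delta\|^2.$$

Fix $j$ and write $q=q_j$, $\mathbf u=\mathbf u_j$. By Taylor's formula, the measurement with polarizer $\mathbf s\in\mathcal S_j$ equals

$$\Delta_0(x_j)+\sum_{l=0}^{q}\varepsilon^l(\mathbf u\cdot\mathbf s)^l\ \mathbf s\cdot\Big(\vec\Delta^{[l]}(x_j)+\varepsilon\,\Delta_0^{[l+1]}(x_j)\,\mathbf u\Big)+O(\varepsilon^{q+1}\rho_j).$$

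Interpolate these $d_j$ values by a tuple in $\mathcal V_j$, with vector entries $\hat{\mathbf v}_l$. Interpolation reproduces the constant and the terms with $l<q$ exactly, and the remaining terms are $O(\varepsilon^q\rho_j)$. Hence

$$\varepsilon^{-l}\hat{\mathbf v}_l=\vec\Delta^{[l]}(x_j)+O(\varepsilon\rho_j)\quad(l<q),\qquad \varepsilon^{-q}\hat{\mathbf v}_q=\pi_j\vec\Delta^{[q]}(x_j)+O(\varepsilon\rho_j). \tag{10}$$

Here $\pi_j\mathbf v$ is the entry $\mathbf v_q$ of the interpolant of $(\mathbf u\cdot\mathbf s)^q(\mathbf v\cdot\mathbf s)$. Thus $\pi_j$ is a projection onto $E_{J_j}$. For $j<K-1$, Lemma 3 gives $\pi_j\mathbf z_k=0$ for $k\notin J_j$, so $\pi_j$ is the coordinate projection.

Write $\vec\Delta=\sum_kf_k\mathbf z_k$. The coordinates of (10) estimate every $f_k^{[l]}(x_j)$ with $l<\mu_{jk}$, with error $O(\varepsilon\rho_j)$. There is one exception, in the last cluster. For $k\in J_{K-1}$, the estimate of top order $q=q_{K-1}$ also contains a known linear combination of the values $f_{k'}^{[q]}(x_{K-1})$ with $k'\notin J_{K-1}$.

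We therefore first reconstruct these $f_{k'}$ by Hermite interpolation of their estimates. By Lemma 4, the error has norm $O(\varepsilon\|\Delta\|)$. We then subtract the reconstructed contribution from the exceptional estimates. By (8), each of these at most two numbers now has squared error $O(\varepsilon^2R\|\Delta\|^2)$. Finally we interpolate the remaining $f_k$, again with an error of norm $O(\varepsilon\|\Delta\|)$.

All these operations are linear in the data. Since $m\le4R$, they define a map with

$$\|\mathcal L\|\le C\varepsilon^{-Q},\qquad\|\mathcal L\mathcal A\Delta-\vec\Delta\|\le C\varepsilon\|\Delta\|,$$

where $C$ does not depend on $\varepsilon$. Fix $\varepsilon$ so that $C\varepsilon\le1/2$. ∎

### 5.3. Optimality and an iterative algorithm

For $V\in\mathcal T^3$, let $\mathcal N(V)=(V_0,V)$, where $V_0\in\mathcal T$ interpolates $|V|$ at $x=0,\dots,R-1$. Given data $\mathbf d\in\mathbb R^m$, consider the iteration

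$$V^{0}=0,\qquad V^{k+1}=V^{k}+\mathcal L\big(\mathbf d-\mathcal A\mathcal N(V^{k})\big). \tag{11}$$

**Theorem 4 (Least size of a stable scheme).** *Let $N\ge1$ and $P\ge4$. The least size of a stable scheme with at most $P$ distinct polarizers is*

$$m(N,P)=\left\lceil\frac{3P(2N-1)}{P-1}\right\rceil.$$

*The scheme (7) attains this size with a constant $\kappa$ that depends only on $P$. For this scheme, every signal $X$ and all data $\mathbf d=\mathcal A\Gamma_X+\boldsymbol\eta$, the iterates (11) satisfy*

$$\|\mathcal N(V^{k})-\Gamma_X\|\le2^{-k/2}\|\Gamma_X\|+C(P)\|\boldsymbol\eta\|.$$

*Proof.* The lower bound is Theorem 2. For $\Delta\in\mathcal C$, inequality (9) gives

$$\|\Delta\|\le\sqrt2\,\|\vec\Delta\|\le\sqrt2\,\|\mathcal L\|\,\|\mathcal A\Delta\|+\tfrac1{\sqrt2}\|\Delta\|.$$

This proves stability with a constant depending only on $P$.

The norm on $\mathcal T$ equals the root mean square over $x=0,\dots,R-1$. Hence $\mathcal N$ is $\sqrt2$-Lipschitz. Moreover $\mathcal N(\vec\Gamma_X)=\Gamma_X$. Putting $\Delta^k=\mathcal N(V^{k})-\Gamma_X$, we have

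$$V^{k+1}-\vec\Gamma_X=\vec\Delta^{\,k}-\mathcal L\mathcal A\Delta^k+\mathcal L\boldsymbol\eta .$$

By (9), $\|\Delta^{k+1}\|\le\|\Delta^k\|/\sqrt2+\sqrt2\,\|\mathcal L\|\,\|\boldsymbol\eta\|$. Since $\Delta^0=-\Gamma_X$, the claim follows by induction. ∎

## 6. Conclusion

The $8N-4$ intensities used in [1] cannot be reduced with four polarizers or with a product scheme, if all coprime signals are to be distinguished. When the polarizer varies with the frequency, the same uniqueness theory holds with $6N-2$ intensities and no fewer. For stable schemes, formula (1) gives the exact minimum for every intermediate number of polarizers.

Two questions remain open. First, the stability constant in Theorem 4 comes from a perturbation argument with nonuniform frequencies and may be very large. Inequality (5) shows only that a bound valid for all $N$ must grow at least like $\sqrt P$. Second, for $5\le P<6N-2$ we have not excluded separating schemes whose size is at least $6N-2$ but less than $m(N,P)$. By Proposition 1, any such scheme would cease to be separating under some arbitrarily small misalignment of its polarizers.

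## Appendix A. Proof of Lemma 1

We first show that condition 1 implies condition 2, and then remove common roots.

**Reduction.** Assume condition 1. Choose $\theta_*$ so that $\Delta(t)$ has degree exactly $2n$. Write $\Delta=fH$, where $f$ is a product of real linear factors and the Hermitian matrix polynomial $H$ vanishes nowhere on $\mathbb R$. Put $D=\deg H$ and $l=\lfloor D/2\rfloor$.

By continuity, the inequality in condition 1 holds for $H$ and for its leading coefficient. So $-\det H$ is positive on $\mathbb R$ and has degree $2D$. Write $-\det H=w\bar w$, where $w$ has degree $D$ and all its roots in the open upper half-plane.

**Step 1: a vector $p\ne0$ with $p^*Hp=0$ and $\deg p\le l$.** Let $d_1,d_2$ be the invariant factors in the Smith form of $H$. Their product is a constant multiple of $w\bar w$, and $w,\bar w$ are coprime. Thus $\deg\gcd(w,d_1)+\deg\gcd(w,d_2)=D$. The congruence $Hp\equiv0\pmod w$ therefore imposes

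$$\sum_{a=1,2}\big(D-\deg\gcd(w,d_a)\big)=D$$

linear conditions. Its solutions of degree at most $l$ form a complex vector space $\mathcal E$ of dimension at least $2l+2-D$.

For $p,p'\in\mathcal E$, the polynomial $p'^*Hp$ is divisible by $w\bar w$ and has degree at most $2l+D$. If $D$ is odd, it vanishes and $\dim\mathcal E\ge1$, so we are done.

If $D$ is even, then $\dim\mathcal E\ge2$ and $p'^*Hp/(w\bar w)$ is a Hermitian form on $\mathcal E$ with constant values. For a matrix $L$ with two columns in $\mathcal E$, we have $\det(L^*HL)=|\det L|^2\det H\le0$ on $\mathbb R$. The form is therefore not definite, and it has a nonzero isotropic vector.

After division by a gcd, we may assume that $p$ is primitive, of degree $k\le l$.

**Step 2: an unbalanced factorization.** Put $v=(\bar p_2,-\bar p_1)^\top$. This vector is primitive of degree $k$, and $v^*p=0$. Choose a polynomial vector $v'$ with $\det(v,v')=1$, and expand

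$$H=a\,vv^*+c\,vv'^*+\bar c\,v'v^*+b\,v'v'^*$$

with polynomials $a,b,c$, of which $a$ and $b$ are real. Since $v'^*p\ne0$, the relation $p^*Hp=0$ gives $b=0$. Hence $H=vq^*+qv^*$, with $q=av/2+\bar cv'$.

This identity is unchanged if we add $\mathrm ihv$ to $q$, for a real polynomial $h$. Suppose that $\deg q>D-k$, so that also $\deg q>k$. The top coefficient of $vq^*+qv^*$ must cancel. The leading coefficient of $q$ is thus a purely imaginary multiple of that of $v$, and a suitable $h$ lowers $\deg q$. We may therefore assume that $\deg q\le D-k$.

**Step 3: balancing the degrees.** Write $q=h_0v+h_1v'$. Then $h_1\bar h_1=-\det H$, so $h_1$ has $D$ roots, none of them real. At least half of them lie in one open half-plane. We can thus choose a divisor $g$ of $h_1$, of degree $l-k$, that is coprime to $\bar g$.

By the Chinese remainder theorem, there is a unique $h$ of degree less than $2(l-k)$ with

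$$h\equiv\mathrm ih_0\pmod g,\qquad h\equiv-\mathrm i\bar h_0\pmod{\bar g}.$$

Uniqueness shows that $h$ is real. It follows that $q+\mathrm ihv=gU$ for a polynomial vector $U$. Since $\deg(hv)<2l-k\le D-k$, we have $\deg U\le D-l$. With $Z=\bar gv$, which has degree $l$, we obtain $H=ZU^*+UZ^*$.

Split $f=f_1f_2$ into real factors of degrees $n-l$ and $n-(D-l)$. Applying (3) to $f_1Z$ and $f_2U$ shows that $\Delta$ satisfies condition 2.

**Step 4: removing common roots.** Assume condition 2, and choose $\theta_*$ so that $\det\Delta$ does not vanish at the angle $\theta_*+\pi$. Write $\Delta=M\Sigma M^*$, where $\Sigma=\operatorname{diag}(1,-1)$ and $\deg M\le n$. Then $\deg\det M=2n$.

Let $g$ now be the gcd of the four entries of $M$, and write $M=gM_0$. The polynomial $g\bar g+1$ is positive on $\mathbb R$, so it equals $a\bar a$ for some $a$ with $\deg a=\deg g$. The matrix

$$F=\begin{bmatrix}a&1\\1&\bar a\end{bmatrix}$$

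satisfies $F\Sigma F^*=g\bar g\,\Sigma$ and $\det F=g\bar g$. For $\Omega,\Omega'$ in the group $\mathrm U(1,1)=\{\Omega:\Omega\Sigma\Omega^{\mathsf H}=\Sigma\}$, put $M'=M_0\Omega F\Omega'$. Then

$$M'\Sigma M'^*=\Delta,\qquad\deg M'\le n,\qquad\deg\det M'=2n.$$

Both columns of $M'$ thus have degree $n$. They can vanish only at the roots of $\det M_0\det F$, a finite set that does not depend on $\Omega,\Omega'$.

At each such root, $M_0$ and $F$ are nonzero matrices. Since $\mathrm U(1,1)$ spans $\mathbb C^{2\times2}$ over $\mathbb C$, neither column vanishes there for all $\Omega,\Omega'$. The columns are real analytic functions on the connected group $\mathrm U(1,1)^2$. Hence a generic choice makes both columns primitive, and they are the required coprime signals. ∎

## Appendix B. Proof of Lemma 3

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis, and write $\mathbf s=(s_1,s_2,s_3)$. A *triangle at height* $h\in(-1,1)$ consists of three equally spaced points on the circle $s_3=h$ of the sphere. Using distinct heights, let $\mathcal S$ consist of

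- $Q$ triangles and the pole $\mathbf e_3$, if $r=0$;
- $Q$ triangles and both poles $\pm\mathbf e_3$, if $r=1$;
- $Q+1$ triangles, if $r=2$.

Let $\omega$ be the monic polynomial whose roots are these heights. Let $\mathcal K(\mathbf u)$ be the space of tuples $c$ for which $\varphi_{\mathbf u,c}$ vanishes on $\mathcal S$. Let $\mathcal Z(\mathbf u)$ be its image under $c\mapsto\mathbf v_Q$.

**The vertical axis.** For $\mathbf u=\mathbf e_3$, tuples correspond bijectively to expressions

$$a_0(s_3)+a_1(s_3)s_1+a_2(s_3)s_2,\qquad\deg a_0\le Q+1,\quad\deg a_1,\deg a_2\le Q.$$

The entries of $\mathbf v_Q$ are the coefficients of $a_1,a_2,a_0$ in the highest allowed degrees. Such an expression vanishes on the triangle at height $h$ exactly when $a_0(h)=a_1(h)=a_2(h)=0$. We obtain the following description.

| $r$ | basis of $\mathcal K(\mathbf e_3)$ | $\mathcal Z(\mathbf e_3)$ |
|---|---|---|
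| 0 | $\omega(s_3)s_1,\ \ \omega(s_3)s_2,\ \ \omega(s_3)(s_3-1)$ | $\mathbb R^3$ |
| 1 | $\omega(s_3)s_1,\ \ \omega(s_3)s_2$ | $\mathbf e_3^\perp$ |
| 2 | $\omega(s_3)$ | $\mathbb R\mathbf e_3$ |

In every case $c\mapsto\mathbf v_Q$ is injective on $\mathcal K(\mathbf e_3)$. This settles $r=0$.

The kernel has dimension $3-r=(3Q+4)-P$, so evaluation on $\mathcal S$ is surjective. For $\mathbf u$ near $\mathbf e_3$, the space $\mathcal K(\mathbf u)$ therefore has the same dimension, depends smoothly on $\mathbf u$, and maps bijectively onto $\mathcal Z(\mathbf u)$. We compute its variation along $\mathbf u=\mathbf e_3+\delta\mathbf w$, where $\mathbf w\perp\mathbf e_3$.

**The case $r=2$.** The function $\omega(\mathbf u\cdot\mathbf s)$ is represented by a tuple with $\mathbf v_Q=\mathbf u$. Extend the generator of $\mathcal K(\mathbf e_3)$ smoothly to a generator of $\mathcal K(\mathbf u)$. It differs from the tuple of $\omega(\mathbf u\cdot\mathbf s)$ by $\delta c'+O(\delta^2)$, and vanishing on $\mathcal S$ to first order means that

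$$\varphi_{\mathbf e_3,c'}(\mathbf s)=-\omega'(s_3)\,(\mathbf w\cdot\mathbf s)\quad\text{on }\mathcal S.$$

The right side is itself represented by a tuple, with $\mathbf v_Q=-(Q+1)\mathbf w$. The tuple $c'$ differs from it by an element of $\mathcal K(\mathbf e_3)$. After rescaling, the line $\mathcal Z(\mathbf u)$ is therefore spanned by

$$\mathbf e_3-Q\delta\,\mathbf w+O(\delta^2). \tag{12}$$

**The case $r=1$.** For $\mathbf w'\perp\mathbf e_3$, the function $\omega(\mathbf u\cdot\mathbf s)(\mathbf w'\cdot\mathbf s)$ is represented by a tuple with $\mathbf v_Q=\mathbf w'$. As before, an element of $\mathcal K(\mathbf u)$ differs from it by $\delta c'+O(\delta^2)$, where

$$\varphi_{\mathbf e_3,c'}(\mathbf s)=-\omega'(s_3)(\mathbf w\cdot\mathbf s)(\mathbf w'\cdot\mathbf s)\quad\text{on }\mathcal S.$$

Average this relation over each triangle, and evaluate it at the poles. The polynomial $a_0$ associated with $c'$ satisfies

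$$a_0(h)=-\tfrac12\,\omega'(h)(1-h^2)\,\mathbf w\cdot\mathbf w'$$

at $Q+2$ values of $h$. Both sides have degree at most $Q+1$, so they coincide. The third coordinate of the entry $\mathbf v_Q$ of $c'$ is thus $\frac Q2\,\mathbf w\cdot\mathbf w'$. It follows that the plane $\mathcal Z(\mathbf u)$ has a normal vector

$$\mathbf e_3-\tfrac Q2\,\delta\,\mathbf w+O(\delta^2). \tag{13}$$

**Choice of the basis.** Take $\mathbf w=0,\mathbf e_1,\mathbf e_2$ and a small $\delta>0$. Since $Q\ge1$, the three resulting vectors in (12), or in (13), have determinant $\gamma\delta^2+O(\delta^3)$ with $\gamma\neq0$. They are therefore independent. For $r=2$ we take them as $\mathbf z_0,\mathbf z_1,\mathbf z_2$. For $r=1$ we take their dual basis. The three spaces $\mathcal Z(\mathbf u)$ are then the three coordinate lines or the three coordinate planes, as required. ∎

## Appendix C. Proof of Lemma 4

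Fix $k$. Listed with their multiplicities $\mu_{jk}$, the nodes are $\lambda_a=a+\delta_a$ for $0\le a<R$, where

$$\delta_a=\tfrac13\big(k-((3a+k)\bmod(P-1))\big).$$

This sequence has period $P-1$ and satisfies $|\delta_a|\le P$. If $\delta$ is its mean over a period, the partial sums of $\delta_a-\delta$ are $O(1)$. Put

$$\sigma(x)=\sin(\pi x/R),\qquad G(x)=2^{R-1}\prod_{a=0}^{R-1}\sigma(x-\lambda_a).$$

We repeatedly use $|\sin(\xi+\mathrm i\eta)|^2=\sin^2\xi+\sinh^2\eta$. In particular, $|\sigma(x)|\ge2\operatorname{dist}(x,R\mathbb Z)/R$ for complex $x$.

**Size of $G$.** For real $x$, let $\psi(x)=\log|\sigma(x+\mathrm i)|$. Differentiation gives

$$|\psi'(x)|\le C,\qquad|\psi''(x)|\le\frac{C}{1+\operatorname{dist}(x,R\mathbb Z)^2}.$$

The product formula for the sine, followed by Taylor's formula, yields

$$\log\frac{|G(x+\mathrm i)|}{|\sin\pi(x+\mathrm i-\delta)|}=-\sum_a(\delta_a-\delta)\,\psi'(x-a-\delta)+O(1).$$

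Summation by parts bounds the sum by $C\big(\sup|\psi'|+\int_0^R|\psi''|\big)=O(1)$. Hence $1/C\le|G(x+\mathrm i)|\le C$ for all real $x$.

The centers $x_j$ are at least $1/3$ apart modulo $R$. If $|\zeta-x_j|=1/7$, then $\zeta$ is at distance at least $1/7$ from every node, and

$$\frac{|G(\operatorname{Re}\zeta+\mathrm i)|^2}{|G(\zeta)|^2}\le\prod_a\Big(1+\frac{C}{\operatorname{dist}(\zeta,\lambda_a+R\mathbb Z)^2}\Big)=O(1).$$

Thus $|G|\ge1/C$ on these circles.

**Interpolation formula.** Let $T_j$ be the Taylor polynomial of $f$ at $x_j$ of degree less than $\mu_{jk}$. Fix $z$ with $\operatorname{Im}z=1$. Since $R$ is odd, the function $\zeta\mapsto f(\zeta)/(G(\zeta)\sigma(z-\zeta))$ has period $R$. It tends to zero as $|\operatorname{Im}\zeta|\to\infty$, so its residues in a period strip sum to zero. In the residue at $x_j$ we may replace $f$ by $T_j$. This gives

$$\frac{f(z)}{G(z)}=\frac1{2\pi\mathrm i}\oint_{|w|=1/7}\ \sum_j\frac{\pi}{R}\,\frac{c_j(w)}{\sigma(z-x_j-w)}\,dw,\qquad c_j(w)=\frac{T_j(x_j+w)}{G(x_j+w)}. \tag{14}$$

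**The estimate.** For $\operatorname{Im}\xi>0$ we have $1/\sin\xi=-2\mathrm i\sum_{a\ge0}e^{\mathrm i(2a+1)\xi}$. Fix $w$ and put $h=1-\operatorname{Im}w\ge6/7$. By Parseval's identity, the squared $L^2$ norm of the integrand in (14), as a function of $z\in[0,R]+\mathrm i$, is

$$\frac{4\pi^2}{R}\sum_{a\ge0}e^{-2\pi(2a+1)h/R}\,\Big|\sum_jc_j(w)e^{-\mathrm i\pi(2a+1)x_j/R}\Big|^2. \tag{15}$$

The numbers $3x_j$ are distinct integers modulo $3R$. Summing the squared modulus in (15) over any $3R$ consecutive values of $a$ therefore gives exactly $3R\sum_j|c_j(w)|^2$. The exponential weights decrease by the factor $e^{-12\pi h}$ from one such block to the next. So (15) is at most

$$C\sum_j|c_j(w)|^2\le C\sum_j\sum_{l<\mu_{jk}}|f^{[l]}(x_j)|^2 .$$

Minkowski's inequality in (14) and the upper bound on $G$ give the same estimate for $\int_0^R|f(x+\mathrm i)|^2dx$. Finally, all frequencies of $f$ have modulus less than $\pi$, so

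$$\int_0^Rf^2\,dx\le e^{2\pi}\int_0^R|f(x+\mathrm i)|^2\,dx.$$

This proves the lemma. ∎
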